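# SPEED WITHOUT LOSS OF STABILITY FOR THE FORWARD-BACKWARD ALGORITHM, APPLICATION TO ERRORS OF UNKNOWN SIZE

Claude

*Autonomous unpublished manuscript*

**Abstract.** With inexact gradients and proximal maps, inertial Forward-Backward schemes trade speed against stability through an exponent $d$ fixed in advance: if $\sum n^d\|e_n\|<\infty$, the rate is $n^{-1-d}$ and the iterates converge weakly. We determine how much of this trade-off is intrinsic. We build one algorithm that reaches the rate $o(n^{-1-d})$ under this condition simultaneously for all $d$ in any prescribed countable subset of $]-1,1]$. It is not told the errors and never evaluates the functional. Its iterates converge strongly, even when the errors vanish at an arbitrarily slow prescribed speed. We also prove that this is the limit for deterministic algorithms. In particular, a Borel set of exponents can be handled by one algorithm if and only if it is countable, and the classical trade-off becomes unavoidable if the constants must depend only on the initial distance and on the size of the errors.

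**Key-words.** Convex optimization, inexact proximal map, FISTA, Forward-Backward, strong convergence, adaptivity, lower bounds.

## Introduction

We study the problem

$$\min_{x\in\mathcal H}F(x):=f(x)+g(x)\tag{0.1}$$

on a real Hilbert space $\mathcal H$. The function $f$ is convex with an $L$-Lipschitz gradient, and $g$ is proper, convex and lower semicontinuous. A minimizer is assumed to exist, but $F$ need not be coercive. Both $\nabla f$ and the proximal map of $g$ are computed with errors. In this introduction we only write the gradient errors $e_n$.

The Forward-Backward algorithm (FB) has the rate $1/n$, and its iterates converge weakly as soon as $\sum\|e_n\|<\infty$ [6]. FISTA [5] has the rate $1/n^2$, but its analysis requires $\sum n\|e_n\|<\infty$ [16, 18]. Aujol and Dossal [3] connected the two by a family of over-relaxations indexed by $d\in[0,1]$. Under the condition

$$\sum_n n^d\|e_n\|<\infty,\tag{0.2}$$

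their scheme has the ergodic rate $n^{-1-d}$ and weakly convergent iterates. Later work covers general inertial coefficients and little-$o$ rates [1], and the critical FISTA parameters [15]. The convergence of FISTA is only weak in general [19]. A vanishing Tikhonov term can make it strong, including with errors [1, 17].

In all these results the scheme is matched to the errors before it starts. If $d$ is too small, speed is lost. If $d$ is too large, the guarantee that the iterates converge is lost. Some accumulation of errors is known to be inherent to fast methods [10], while gradient errors need not accumulate in the values on a bounded domain [2]. These two facts say nothing about the iterates. They leave open the question behind [3]: *must a method that is fast when the errors are small lose the convergence of its iterates when they are large?*

We answer this question for arbitrary deterministic algorithms.

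1. One algorithm can be as fast as FISTA under the assumptions of FISTA and more stable than FB. It reaches $o(n^{-1-d})$ under (0.2) for every $d$ in a prescribed countable set, for instance every rational $d\in\,]-1,1]$. Its iterates converge strongly for errors that may be far from summable (Theorem 4.1). It accepts the three usual kinds of inexact proximal maps, including type 0, which [3] left aside.
2. No algorithm does this for all $d$ in an interval, or in any uncountable Borel set. No algorithm has a better rate under (0.2), and none converges for all vanishing errors (Theorem 5.1).
3. If the bound $C/n^{1+d}$ must hold with $C$ depending only on the initial distance and on the sum in (0.2), then the weight $n^d$ is necessary for the convergence of the iterates. In this sense the family of [3] is optimal among all algorithms (Theorem 5.1).

The algorithm follows the Tikhonov path at several speeds. The slowest run is safe. When it reaches a point of the path that a faster run visited earlier, it reveals in hindsight how wrong that run was. The accumulated discrepancy decides how far from the safe run the faster run may be trusted.

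Several ingredients have precedents. Our estimate for one stage is a variant of those in [3, 16]. Running several tunings side by side is common for restart schemes [14], and comparing differently regularized estimates goes back to Lepskii [12]. The weights in our comparison routine form an accuracy certificate in the sense of [13]. The negative results are related in spirit to Bakushinskii's veto [4] and to tests that make finitely many mistakes [7, 9].

Section 1 fixes the notation and Section 2 describes the errors and the class of algorithms. Section 3 gives two building blocks. The main algorithm is in Section 4 and the lower bounds are in Section 5. Section 6 discusses the results. Appendix A contains the longer proofs.

## 1. Notation and definitions

The starting point is $z_0$. We denote by $x^*$ the minimizer of $F$ closest to $z_0$, and we set $F^*=F(x^*)$, $R=\|x^*-z_0\|$ and $\gamma=1/(2L)$. As usual,

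$$\operatorname{Prox}_{\gamma g}(v)=\arg\min_x\ g(x)+\frac{\|x-v\|^2}{2\gamma},$$

$$\partial_\varepsilon g(x)=\{s:\ g(w)\ge g(x)+\langle s,w-x\rangle-\varepsilon\ \text{ for all }w\}.$$

We write $s_+=\max(s,0)$, and $a_j\asymp b_j$ when $a_j/b_j$ stays between two positive constants.

Translating the variable and multiplying $F$ by $\gamma$ reduces everything to

$$z_0=0,\qquad \gamma=1,\qquad L=\tfrac12 .\tag{1.1}$$

Lemmas 1.1 and 2.4, Section 3, Algorithm 3 and the corresponding proofs use this normalization.

For $\lambda\ge0$ let $F_\lambda=F+\frac\lambda2\|\cdot\|^2$. Let $\pi(\lambda)$ be its minimizer when $\lambda>0$, and put $\pi(0)=x^*$. This is the Tikhonov path. We sample it by $\pi_0=0$ and $\pi_j=\pi(4^{-j})$ for $j\ge1$. The next facts are classical.

**LEMMA 1.1.** *The sequence $\|\pi_j\|$ is nondecreasing, $\|\pi_j-x^*\|\le R$, and $\pi_j\to x^*$ strongly. Moreover*

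$$\sum_{l=1}^j\|\pi_l-\pi_{l-1}\|^2\le\|\pi_j\|^2\le R^2 .\tag{1.2}$$

*Proof.* Let $0\le\mu<\lambda$. Since $-\lambda\pi(\lambda)\in\partial F(\pi(\lambda))$, monotonicity of $\partial F$ gives

$$(\lambda-\mu)\langle\pi(\lambda),\pi(\mu)-\pi(\lambda)\rangle\ge\mu\|\pi(\mu)-\pi(\lambda)\|^2\ge0 .$$

Hence $\|\pi(\mu)-\pi(\lambda)\|^2\le\|\pi(\mu)\|^2-\|\pi(\lambda)\|^2$. This proves the inequalities and shows that $(\pi_j)$ is a Cauchy sequence. Its limit has norm at most $R$, and it is a minimizer because $F(\pi(\lambda))\le F^*+\lambda R^2/2$. It is therefore $x^*$. □

## 2. Inexact computations

We use the three notions of approximation listed in [3].

**DEFINITION 2.1.** *A point $x$ approximates $\operatorname{Prox}_{\gamma g}(v)$ with precision $\varepsilon$*

- *in the sense of type 0 if $\|x-\operatorname{Prox}_{\gamma g}(v)\|\le\sqrt{2\gamma\varepsilon}$;*
- *in the sense of type 1 if $x$ minimizes $g+\|\cdot-v\|^2/(2\gamma)$ up to $\varepsilon$;*
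- *in the sense of type 2 if $(v-x)/\gamma\in\partial_\varepsilon g(x)$.*

An approximation of type 0 may lie outside the domain of $g$. We therefore measure values by the convex function

$$\Phi=F\ \text{ for types 1 and 2},\qquad \Phi(z)=\min_w\ F(w)+\frac{\|w-z\|^2}{\gamma}\ \text{ for type 0}.$$

In both cases $\min\Phi=F^*$.

**DEFINITION 2.2.** *An algorithm receives $z_0$ and $L$ and makes a sequence of calls. In call $n$ it chooses a point $y$ and receives $\nabla f(y)+e_n$. It then chooses a point $v$ and receives an approximation of $\operatorname{Prox}_{\gamma g}(v)$ with precision $\varepsilon_n$. After call $n$ it outputs an iterate $z_n$. All its choices are arbitrary deterministic functions of the earlier answers.*

The algorithm is not given $e_n$, $\varepsilon_n$ or the type. We summarize the errors of call $n$ by

$$\delta_n=\begin{cases}\gamma\|e_n\|+\sqrt{2\gamma\varepsilon_n}&\text{for types 0 and 1},\\ \gamma\|e_n\|&\text{for type 2},\end{cases}\qquad \eta_n=\gamma\varepsilon_n+\delta_n^2 .$$

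These numbers are unchanged by the normalization (1.1).

**DEFINITION 2.3.** *For $d\in\,]-1,1]$, the errors satisfy* **H**$(d)$ *if*

$$\sum_n n^d\delta_n<\infty\qquad\text{and}\qquad\sum_n n^{\max(d,2d)}\eta_n<\infty .$$

For $d\in[0,1]$ and types 1 and 2, this is exactly the hypothesis of [3, Theorem 3.5]. It amounts to (0.2) together with $\sum n^d\sqrt{\varepsilon_n}<\infty$ for type 1, or $\sum n^{2d}\varepsilon_n<\infty$ for type 2. Negative values of $d$ allow errors that are not summable.

For $0\le\lambda\le\frac12$, we write $x=T_\lambda(y)$ for the result of a call made with $v=y-(\nabla f(y)+e_n)-\lambda y$. This is an inexact FB step for $F_\lambda$. The next lemma extends [3, Lemma A.1] to type 0.

**LEMMA 2.4.** *Let $x=T_\lambda(y)$ be computed in call $n$. There is a point $\tilde x$ with $\|\tilde x-x\|\le\delta_n$, equal to $x$ for types 1 and 2, such that for all $w\in\mathcal H$*

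$$F_\lambda(\tilde x)\le F_\lambda(w)+\tfrac12\|y-w\|^2-\tfrac12\|x-w\|^2+\delta_n\|x-w\|+\eta_n .\tag{2.1}$$

*If $w$ minimizes $F_\lambda$, then*

$$\|x-w\|\le\|y-w\|+3\sqrt{\eta_n}.\tag{2.2}$$

*Proof.* See Subsection A.1. □

## 3. Convergence rates along the Tikhonov path

The first building block moves a point towards $\pi(\lambda)$ in a given number $m$ of calls. When $m$ is small it is an inertial FB scheme as in [3]. When $m$ is large it is an under-relaxed FB scheme.

---

**Algorithm 1.** $\mathrm{Stage}(z,\lambda,m)$, for $0<\lambda\le\frac12$ and $\lambda m^2\ge64$.

Put $t=64/(\lambda m)$, $t_k=\min(t,\frac{k+1}2)$, $\tau_k=\max(1,t_k)$ and $x_0=u_0=z$. For $k=1,\dots,m$ compute

$$y_k=\Big(1-\frac1{\tau_k}\Big)x_{k-1}+\frac{u_{k-1}}{\tau_k},\qquad x_k=T_\lambda(y_k),\qquad u_k=u_{k-1}+t_k(x_k-y_k).$$

Put $\rho_k=t_k\tau_k-t_{k+1}(\tau_{k+1}-1)$ for $k<m$, and $\rho_m=t_m\tau_m$. Return $\sum_k\rho_kx_k\big/\sum_k\rho_k$.

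---

The error of a stage is the number

$$\nu=2\alpha+\sqrt\beta,\qquad\text{where}\quad\alpha=t\sum\delta_n,\quad\beta=t\max(1,t)\sum\eta_n,\tag{3.1}$$

and the sums run over the calls of the stage.

**PROPOSITION 3.1.** *Let $z'=\mathrm{Stage}(z,\lambda,m)$ and $r\ge\frac14\|z-\pi(\lambda)\|+\nu$. Then $\|z'-\pi(\lambda)\|\le r$ and*

$$\Phi(z')-F^*\le\lambda\Big(\tfrac12\big(R^2-\|\pi(\lambda)\|^2\big)+Rr+r^2\Big).\tag{3.2}$$

*Proof.* See Subsection A.2. □

A *run* with integer lengths $m_j\ge8\cdot2^j$ is the sequence

$$c_0=0,\qquad c_j=\mathrm{Stage}(c_{j-1},4^{-j},m_j).$$

Let $\nu_j$ be the error of its $j$-th stage. We call the run *accurate* if $\sum\nu_j^2<\infty$.

**COROLLARY 3.2.** *For every run there are numbers $r_j\ge\|c_j-\pi_j\|$ such that (3.2) holds with $z'=c_j$, $\lambda=4^{-j}$, $r=r_j$, and*

$$\Big(\sum_{l\le j}r_l^2\Big)^{1/2}\le\frac13\|\pi_j\|+\frac43\Big(\sum_{l\le j}\nu_l^2\Big)^{1/2}.\tag{3.3}$$

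*If the run is accurate, then $\sum\|c_j-\pi_j\|^2<\infty$, $c_j\to x^*$ strongly, and $\Phi(c_j)-F^*=o(4^{-j})$.*

*Proof.* Put $r_0=0$ and $r_j=\frac14(r_{j-1}+\|\pi_j-\pi_{j-1}\|)+\nu_j$, and apply Proposition 3.1 by induction. Minkowski's inequality and (1.2) give (3.3). The last claims follow from $\sum r_j^2<\infty$, Lemma 1.1 and (3.2). □

The second building block takes two points and returns one that is almost as good as the better of them, without evaluating $F$. A bisection could be misled by a single large error, and **H**$(d)$ allows such errors. We use a walk in which no call carries much weight.

---

**Algorithm 2.** $\mathrm{Merge}(a,b,M)$, for an integer $M\ge1$.

1. Start from $s=0$ and make $2M$ calls. In each call compute
$$y=a+\tfrac sM(b-a),\qquad x=T_0(y),\qquad\sigma=\langle y-x,b-a\rangle .$$
Move to $s+1$ if $\sigma<0$ and to $s-1$ otherwise. If the move would leave $\{0,\dots,M\}$, stay in place and call this call *blocked*.
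2. Form groups. Each blocked call is a group, with weight 1. For each $s$, pair the $l$-th call that moves from $s$ to $s+1$ with the $l$-th call that moves back, if there is one. Their values satisfy $\sigma<0\le\sigma'$. Give them weights $\theta,\theta'\ge0$ with $\theta+\theta'=1$ and $\theta\sigma+\theta'\sigma'=0$.
3. In each group take the weighted average of the points $x$. Return the mean of these averages.

---

**PROPOSITION 3.3.** *Let $z=\mathrm{Merge}(a,b,M)$ and $\Delta=\|b-a\|$. With sums running over the $2M$ calls,*

$$\Phi(z)\le\min\big(\Phi(a),\Phi(b)\big)+\frac{2\Delta^2}{M^2}+\frac2M\sum(\Delta\delta_n+7\eta_n),\tag{3.4}$$

$$\|z-x^*\|\le\max\big(\|a-x^*\|,\|b-x^*\|\big)+3\Big(\frac2M\sum\eta_n\Big)^{1/2}.\tag{3.5}$$

*Proof.* See Subsection A.3. □

## 4. Convergence of iterates with errors of unknown size

The main algorithm is built from three data:

- a countable set $D\subset\,]-1,1]$;
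- a positive sequence $\omega_n\to0$;
- a number $B\ge0$.

They can be fixed once for all problems. One may take all rational exponents, $\omega_n=1/\ln(n+2)$ and $B=0$.

Enlarging $D$ and $\omega$ only strengthens the theorem below. We thus write $D=\{d_1,d_2,\dots\}$ with $d_1=1$, allowing repetitions. We also assume that $\omega$ is nonincreasing and that $\omega_n\ge1/\ln(n+2)$.

---

**Algorithm 3.** Audited Forward-Backward algorithm.

*Runs.* For each $i\ge0$ maintain a run $(c_{i,j})_{j\ge0}$. Its $l$-th call is call number $2^{i+1}(2l-1)$ of the algorithm. For $i\ge1$ its lengths are
$$m_{i,j}=\big\lceil8\cdot4^{j/(1+d_i)}\big\rceil .$$
For $i=0$, the length $m_{0,j}$ is the least integer $m\ge\max(64\cdot4^j,2m_{0,j-1})$ with $\omega_m\le8^{-j}$, where $m_{0,0}=0$.

*Audit.* After call $N=2^k$, for $k\ge8$, let $j_i$ be the number of stages completed by run $i$. Put
$$\bar c_i=c_{i,j_i},\qquad S_i=\Big(\sum_{j\le\min(j_i,j_0)}\|c_{i,j}-c_{0,j}\|^2\Big)^{1/2},\qquad I=\max\big(1,\lfloor\log_4(1/\omega_N)\rfloor\big).$$
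A run $i\in\{1,\dots,I\}$ is *trusted* if
$$\|\bar c_i-\bar c_0\|\,\Big(i-1+\big(S_i-\|\bar c_0\|-66B\big)_+\Big)\le1 .\tag{4.1}$$

*Selection.* Start from $w=\bar c_0$. For each trusted $i$, in decreasing order, replace $w$ by $\mathrm{Merge}(\bar c_i,w,N/2^{i+2})$. Use the odd-numbered calls between $N$ and $2N$. Call the result $w(N)$.

*Output.* Set $z_n=w(N)$ for $2N\le n<4N$. For $1\le n<512$, let $z_n=T_0(0)$, computed in call 1. Unused odd-numbered calls are ignored.

---

The schedule is feasible. Indeed $2^{I+2}\le4\max(2,\sqrt{\ln(N+2)})\le N$, so each $N/2^{i+2}$ is a positive integer. The merges use at most $\sum_{i\ge1}2N/2^{i+2}=N/2$ calls.

**THEOREM 4.1.** *For every problem (0.1) and errors of type 0, 1 or 2, the iterates of Algorithm 3 have the following properties.*

1. *If*
$$\frac1n\sum_{k\le n}(\delta_k+\eta_k)=O(\omega_n),\tag{4.2}$$
*then $z_n$ converges strongly to $x^*$.*
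2. *For every $d\in D$ such that* **H**$(d)$ *holds, $z_n$ converges strongly to $x^*$ and*
$$\Phi(z_n)-F^*=o\big(n^{-1-d}\big).$$
3. *If $\sum n\delta_n+(\sum n^2\eta_n)^{1/2}\le B$, and in particular if the computations are exact, then for all $n\ge1$*
$$\Phi(z_n)-F^*\le C\,\frac{L(R+B)^2}{n^2},$$
*where $C$ is an absolute constant.*

*Proof.* See Subsection A.4. □

Rule (4.1) works for the following reason. If $S_i$ stays bounded, run $i$ has the same limit as run 0, so it is harmless and is eventually trusted. If $S_i$ is unbounded, run $i$ is trusted only at a vanishing distance from run 0, so it is harmless again. The algorithm never needs to know which case occurs.

**COROLLARY 4.2.** *Let $D$ contain the rational numbers of $]-1,1]$. Assume that $\|e_n\|=O(n^{-p})$ and $\varepsilon_n=O(n^{-q})$ for some unknown real numbers $p,q>0$. Then $z_n\to x^*$ strongly and $\Phi(z_n)-F^*\le n^{-\kappa+o(1)}$, where*

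$$\kappa=\min\Big(2,\,p,\,\frac q2\Big)\ \text{ for types 0 and 1},\qquad\kappa=\min\Big(2,\,p,\,q,\,\frac{q+1}2\Big)\ \text{ for type 2}.$$

*Proof.* Hypothesis **H**$(d)$ holds whenever $0<1+d<\kappa$. □

## 5. Limits valid for every algorithm

Theorem 4.1 prescribes $\omega$, $B$ and a countable set $D$. We now show that none of these restrictions can be removed and that the rate cannot be improved.

The obstructions already occur in dimension one. A *scalar problem* has $\mathcal H=\mathbb R$, $z_0=0$, $L=1$ and $g=0$, with $f$ coercive and all its minimizers in $[-1,1]$. Its proximal map is exact and $|e_n|\le1$. In this setting **H**$(d)$ reduces to (0.2).

**THEOREM 5.1.** *Consider any algorithm in the sense of Definition 2.2. Let $\phi_n>0$ tend to $0$.*

1. *There are a scalar problem and errors $e_n\to0$ for which $z_n$ does not converge to a minimizer.*
2. *For each $d\in\,]-1,1]$ there are a scalar problem and errors satisfying* **H**$(d)$ *for which $F(z_n)-F^*$ is not $O(\phi_nn^{-1-d})$.*
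3. *Let $d\in\,]-1,1]$. Suppose that for every $B$ there is a constant $C(B)$ such that*
$$F(z_n)-F^*\le C(B)\,n^{-1-d}\quad\text{for all }n\ge1,\tag{5.1}$$
*on all scalar problems with $\sum n^d|e_n|\le B$. Then there are a scalar problem and errors with $\sum\phi_nn^d|e_n|<\infty$ for which $z_n$ diverges.*
4. *Let $D\subset\,]-1,1]$ be an uncountable Borel set and let $\ell_n=n^{o(1)}$. There are $d\in D$, a scalar problem and errors satisfying* **H**$(d)$ *for which either $z_n$ diverges or $F(z_n)-F^*$ is not $O(\ell_nn^{-1-d})$.*

*Proof.* See Subsection A.5. □

Point 2 of Theorem 4.1 and point 4 of Theorem 5.1 give an exact criterion.

**COROLLARY 5.2.** *For a Borel set $D\subset\,]-1,1]$ the following are equivalent.*

1. *There is an algorithm which, for every $d\in D$, every problem (0.1) and all errors satisfying* **H**$(d)$, *has weakly convergent iterates and $\Phi(z_n)-F^*=O(n^{-1-d})$.*
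2. *The same holds with strong convergence and the rate $o(n^{-1-d})$.*
3. *The set $D$ is countable.*

## 6. Discussion

The trade-off observed in [3] can be read in two ways.

As a statement about the asymptotic behavior on each problem, it is not intrinsic. Take $D=\{0,1\}$. Algorithm 3 has the rate $o(1/n^2)$ under the error condition of FISTA and the rate $o(1/n)$ under that of FB. Its iterates converge strongly in both cases, and also for errors of order $1/\ln n$. With all rational exponents it gives, without tuning, the rates of the corresponding members of the family of [3]. For irrational $d$ it loses a factor $n^{o(1)}$, and point 4 of Theorem 5.1 shows that this factor cannot be fixed in advance.

As a statement about uniform bounds, the trade-off is exact. The ergodic bound of [3, Theorem 3.5] has the form (5.1). By point 3 of Theorem 5.1, no algorithm with such a bound can replace the weight $n^d$ in (0.2) by a weight of smaller order and keep convergent iterates. In particular, no safeguard, restart or averaging rule within Definition 2.2 can give FISTA the stability of FB under summable errors while preserving its uniform bound for all $B$. Point 3 of Theorem 4.1 shows that the bound can be preserved for any one prescribed $B$.

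The results have limits. Algorithm 3 is meant to settle what is possible. Its constants are large, and we make no claim about its practical efficiency. The convergence statement concerns the output $z_n$, and untrusted runs may diverge. The lower bounds concern deterministic algorithms that do not evaluate $F$. Finally, errors are treated as adversarial, so the cancellations of centered random errors studied in [15] are not exploited.

## Appendix A. Proofs

### A.1. Proof of Lemma 2.4

The function $f_\lambda=f+\frac\lambda2\|\cdot\|^2$ is convex with a 1-Lipschitz gradient. Hence, for all points $\tilde x$ and $w$,

$$f_\lambda(\tilde x)\le f_\lambda(w)+\langle\nabla f_\lambda(y),\tilde x-w\rangle+\tfrac12\|\tilde x-y\|^2 .$$

Suppose that $y-\nabla f_\lambda(y)-r-\tilde x\in\partial_\varepsilon g(\tilde x)$. Adding the corresponding inequality for $g$ gives

$$F_\lambda(\tilde x)\le F_\lambda(w)+\tfrac12\|y-w\|^2-\tfrac12\|\tilde x-w\|^2+\langle r,w-\tilde x\rangle+\varepsilon .\tag{A.1}$$

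For type 2, take $\tilde x=x$, $r=e_n$ and $\varepsilon=\varepsilon_n$.

For type 1, there is $r'$ with $\|r'\|\le\sqrt{2\varepsilon_n}$ and $v-x-r'\in\partial_{\varepsilon_n}g(x)$; see [16, Lemma 2] or [3, Lemma 2.5]. Take $\tilde x=x$, $r=e_n+r'$ and $\varepsilon=\varepsilon_n$.

For type 0, take $\tilde x=\operatorname{Prox}_g(v)$, $r=e_n$ and $\varepsilon=0$. With $\xi=x-\tilde x$,

$$-\tfrac12\|\tilde x-w\|^2+\langle e_n,w-\tilde x\rangle=-\tfrac12\|x-w\|^2+\langle e_n-\xi,w-x\rangle+\langle e_n,\xi\rangle-\tfrac12\|\xi\|^2 .$$

Here $\|e_n-\xi\|\le\delta_n$, and the last two terms sum to at most $\frac12\|e_n\|^2\le\eta_n$. This proves (2.1) in all cases.

If $w$ minimizes $F_\lambda$, then (2.1) and $\delta_n^2\le\eta_n$ give $(\|x-w\|-\delta_n)^2\le\|y-w\|^2+3\eta_n$. This implies (2.2). □

### A.2. Proof of Proposition 3.1

In this proof $\delta_k,\eta_k$ are the errors of the $k$-th call of the stage, and $\delta_0=0$. Write

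$$\pi=\pi(\lambda),\qquad h_k=F_\lambda(\tilde x_k)-F_\lambda(\pi)\ge0,\qquad U_k=u_k-\pi,\qquad W=\max_{0\le k\le m}\|U_k\| .$$

**The weights.** If $t<1$, then $\rho_k=t$. If $t\ge1$, then $t_{k+1}^2-t_{k+1}\le(t_{k+1}-\frac12)^2\le t_k^2$. So in both cases $0\le\rho_k\le t\max(1,t)$.

Since $\tau_1=1$, we have $A:=\sum\rho_k=\sum t_k$. The condition $\lambda m^2\ge64$ gives $t\le m$ and $\max(1,t)\le8/\sqrt\lambda$. Therefore $t_k\ge t(k+1)/(2m)$, and

$$A\ge\frac{tm}4=\frac{16}\lambda .$$

**One step when $t\ge1$.** Here $\tau_k=t_k$. Take

$$w=\Big(1-\frac1{t_k}\Big)\tilde x_{k-1}+\frac{\pi}{t_k},\qquad\zeta=(t_k-1)(x_{k-1}-\tilde x_{k-1}).$$

For $k=1$ this means $w=\pi$ and $\zeta=0$, and the term in $h_0$ below is absent. We have

$$t_k(y_k-w)=U_{k-1}+\zeta,\qquad t_k(x_k-w)=U_k+\zeta,\qquad\|\zeta\|\le t\delta_{k-1}.$$

Multiplying (2.1) by $t_k^2$ and using the convexity of $F_\lambda$ gives

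$$t_k^2h_k-t_k(t_k-1)h_{k-1}\le\tfrac12\|U_{k-1}\|^2-\tfrac12\|U_k\|^2+tW(2\delta_{k-1}+\delta_k)+t^2(\delta_{k-1}\delta_k+\eta_k).$$

Note that $\sum\delta_{k-1}\delta_k\le\sum\delta_k^2\le\sum\eta_k$.

**One step when $t<1$.** Here $y_k=u_{k-1}$, and convexity gives $\|U_k\|^2\le(1-t)\|U_{k-1}\|^2+t\|x_k-\pi\|^2$. By (2.2), $\delta_k\|x_k-\pi\|\le\delta_kW+3\eta_k$. So (2.1) with $w=\pi$ yields

$$th_k\le\tfrac12\|U_{k-1}\|^2-\tfrac12\|U_k\|^2+tW\delta_k+4t\eta_k .$$

**Summation.** In both cases, for every $k\le m$,

$$\sum_{l<k}\rho_lh_l+t_k\tau_kh_k+\tfrac12\|U_k\|^2\le\tfrac12\|U_0\|^2+3\alpha W+4\beta .\tag{A.2}$$

Hence $W^2\le\|U_0\|^2+6\alpha W+8\beta$, which gives

$$W\le Q:=\|U_0\|+6\alpha+3\sqrt\beta .$$

Since $\|U_0\|^2+8\beta\le Q(Q-6\alpha)$, the right-hand side of (A.2) is at most $Q^2/2$.

Let $\tilde z=A^{-1}\sum\rho_k\tilde x_k$. Take $k=m$ in (A.2). Convexity and $\lambda$-strong convexity of $F_\lambda$ give

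$$F_\lambda(\tilde z)-F_\lambda(\pi)\le\frac\lambda2\Big(\frac Q4\Big)^2,\qquad\|\tilde z-\pi\|\le\frac Q4 .$$

Moreover $\|z'-\tilde z\|\le\max(1,t)\,\alpha/A\le\sqrt\lambda\,\alpha/2$, and $z'=\tilde z$ for types 1 and 2. Since $Q/4+\alpha/2\le r$, we obtain $\|z'-\pi\|\le r$.

Finally, we have

$$\Phi(z')\le F(\tilde z)+\lambda(\alpha/2)^2,\qquad F_\lambda(\pi)\le F^*+\tfrac\lambda2R^2,\qquad\|\tilde z\|^2\ge\|\pi\|^2-2Rr .$$

Together with $\frac12(Q/4)^2+(\alpha/2)^2\le r^2$, these inequalities give (3.2). □

### A.3. Proof of Proposition 3.3

The walk starts at 0, so the crossings of each of the $M$ edges alternate, beginning upwards. At most one crossing of each edge is unpaired. Thus at least $M$ calls belong to groups, and there are at least $M/2$ groups. The output is therefore a convex combination of the points $x$ in which each coefficient is at most $2/M$. Inequality (3.5) follows from (2.2) and the concavity of the square root.

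To prove (3.4), let $w\in\{a,b\}$ with $\Phi(w)<\infty$. Write $\Phi(w)=F(\tilde w)+\zeta^2$ with $\zeta=\|w-\tilde w\|$, taking $\tilde w=w$ for types 1 and 2.

Consider one call, with errors $\delta,\eta$, and put $G=y-x$. Since $\|y-w\|\le\Delta$, inequality (2.1) at $\tilde w$ gives

$$F(\tilde x)-F(\tilde w)\le\langle G,y-w\rangle-\tfrac12\|G\|^2+(\|G\|+\delta)\zeta+\delta\|G\|+\delta\Delta+\eta .$$

We now use

$$(\|G\|+\delta)\zeta\le\zeta^2+\tfrac14(\|G\|+\delta)^2,\qquad\tfrac32\delta\|G\|\le\tfrac18\|G\|^2+\tfrac92\delta^2,\qquad\Phi(x)\le F(\tilde x)+\delta^2 .$$

Put $s^*=0$ if $w=a$, and $s^*=M$ otherwise. We obtain

$$\Phi(x)-\Phi(w)\le\frac{s-s^*}M\,\sigma-\frac18\|G\|^2+\Delta\delta+7\eta .\tag{A.3}$$

For a blocked call, the first term on the right is nonpositive. For a pair of calls made at $s$ and $s+1$, the weighted sum of the first terms equals

$$\frac{\theta'\sigma'}M\le\theta'\,\frac{\|G'\|\Delta}M\le\theta'\Big(\frac18\|G'\|^2+\frac{2\Delta^2}{M^2}\Big).$$

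Averaging (A.3) and using the convexity of $\Phi$ proves (3.4). □

### A.4. Proof of Theorem 4.1

The quantities $j_i,\bar c_i,S_i,I$ depend on $N$. Both $I$ and each $j_i$ tend to infinity with $N$. Put $E_N=\sum_{N<n<2N}\eta_n$ and

$$V_N=\max\big\{\|\bar c_i-x^*\|:\ i=0\text{ or }i\text{ trusted}\big\}+3\sum_{i=1}^{I}\Big(\frac{2^{i+3}E_N}N\Big)^{1/2}.\tag{A.4}$$

By (3.5), all points entering or leaving a merge lie within $V_N$ of $x^*$, and so does $w(N)$.

Suppose that run $i$ is trusted. Its merge is followed only by merges of smaller index. Applying (3.4) to these at most $i$ merges gives

$$\Phi(w(N))\le\Phi(\bar c_i)+C_i\Big(\frac{V_N^2}{N^2}+\frac1N\sum_{N<n<2N}(V_N\delta_n+\eta_n)\Big),\tag{A.5}$$

where $C_i$ depends only on $i$.

**Point 1.** We first show that run 0 is accurate. Its lengths at least double, so the calls of its $j$-th stage have numbers at most $8m_{0,j}$. In this stage $t=64\cdot4^j/m_{0,j}\le1$. By (4.2), both $\alpha$ and $\beta$ in (3.1) are $O(4^j\omega_{m_{0,j}})=O(2^{-j})$. So the run is accurate, and $c_{0,j}\to x^*$ by Corollary 3.2.

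Next we claim that

$$\max\{\|\bar c_i-\bar c_0\|:\ i\text{ trusted}\}\longrightarrow0,\tag{A.6}$$

where an empty maximum is 0. Fix $i\ge1$ and consider the series $\sum_j\|c_{i,j}-c_{0,j}\|^2$.

- If it converges, then $c_{i,j}\to x^*$. Hence $\|\bar c_i-\bar c_0\|\to0$.
- If it diverges, then $S_i\to\infty$ while $\bar c_0$ stays bounded. By (4.1), $\|\bar c_i-\bar c_0\|$ tends to 0 along the times at which run $i$ is trusted.

In addition, for any $K\ge1$, every trusted run $i>K$ satisfies $\|\bar c_i-\bar c_0\|\le1/K$. The upper limit in (A.6) is therefore at most $1/K$ for every $K$. This proves the claim.

Finally, $E_N=O(N\omega_N)$ and $2^I\le\omega_N^{-1/2}$ for large $N$. So the sum in (A.4) is $O(\omega_N^{1/4})$. It follows that $V_N\to0$, and $z_n\to x^*$ strongly.

**Point 2.** Let $d=d_i$ and assume **H**$(d)$. Then

$$\sum_{k\le n}(\delta_k+\eta_k)=O\big(n^{\max(0,-d)}\big)=O(n\omega_n).$$

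So point 1 applies: run 0 is accurate and $V_N\to0$.

The lengths $m_{i,j}\asymp4^{j/(1+d)}$ grow geometrically. Hence every call $n$ of the $j$-th stage of run $i$ satisfies $n\asymp m_{i,j}$, with constants independent of $j$. In this stage

$$t\asymp n^d,\qquad t\max(1,t)\asymp n^{\max(d,2d)} .$$

By **H**$(d)$, the numbers $\alpha$ and $\beta$ are summable over the stages. Thus run $i$ is accurate.

By Corollary 3.2, both $(c_{i,j}-\pi_j)$ and $(c_{0,j}-\pi_j)$ are square summable. So $S_i$ is bounded and $\|\bar c_i-\bar c_0\|\to0$. Run $i$ is therefore trusted for all large $N$.

Its stage $j_i+1$ is unfinished at time $N$, which gives $4^{-j_i}=O(N^{-1-d})$. Corollary 3.2 then yields

$$\Phi(\bar c_i)-F^*=o(N^{-1-d}).$$

Hypothesis **H**$(d)$ also gives $\sum_{N<n<2N}(\delta_n+\eta_n)=o(N^{-d})$. Since $V_N\to0$ and $d\le1$, the remaining terms in (A.5) are $o(N^{-1-d})$. The conclusion follows from $n<4N$.

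**Point 3.** In the $j$-th stage of any run, $\max(1,t)\le8\cdot2^j$. The calls $n$ of this stage satisfy $n\ge2^j$. For $j=1$ this holds because $n\ge2$, and for $j\ge2$ because the previous stage has at least $4\cdot2^j$ calls. Hence $\max(1,t)\le8n$, and every run satisfies

$$\Big(\sum_j\nu_j^2\Big)^{1/2}\le16\sum n\delta_n+8\Big(\sum n^2\eta_n\Big)^{1/2}\le16B .$$

The right-hand side of (3.3) is thus at most $\frac13\|\pi_j\|+22B$. It follows that

$$S_1\le\tfrac23\|\pi_{j_0}\|+44B,\qquad\|\bar c_0\|\ge\tfrac23\|\pi_{j_0}\|-22B .$$

So the second factor in (4.1) vanishes for $i=1$, and run 1 is always trusted.

Run 1 has lengths $8\cdot2^j$, so its $j$-th stage ends before call $128\cdot2^j$. Therefore $2^{j_1}\ge N/128\ge2$, and Corollary 3.2 gives

$$\Phi(\bar c_1)-F^*\le C(R+B)^2/N^2 .$$

Every $\bar c_i$ lies within $\frac43R+22B$ of $x^*$. We also have $E_N\le B^2/N^2$, $I\le N$ and $2^{i+3}\le2N$ for $i\le I$. Hence $V_N\le\frac43R+27B$. Since $\sum_{N<n<2N}\delta_n\le B/N$, inequality (A.5) with $i=1$ proves the bound for $n\ge512$.

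For $n<512$, inequality (2.1) with $w=x^*$ gives $\Phi(z_n)-F^*\le R^2/2+3B^2$. Undoing the normalization (1.1) produces the factor $L$. □

### A.5. Proof of Theorem 5.1

Let $\chi(s)=s^2/2$ for $0\le s\le1$ and $\chi(s)=s-\frac12$ for $s\ge1$. For a compact interval $J$ put $\psi_J(x)=\chi(\operatorname{dist}(x,J))$. This function is convex and vanishes exactly on $J$. Its derivative is 1-Lipschitz and bounded by 1 in absolute value.

**A common construction.** Start with $n_0=0$, $\mu_0=\frac12$, $K_0=[-1,1]$ and $f_0=\mu_0\psi_{K_0}$. Before step $k\ge1$ we have a function $f_{k-1}\ge0$ whose zero set is an interval $K_{k-1}$. Let $J_k$ be the left third of $K_{k-1}$ if $k$ is odd, and its right third if $k$ is even.

In step $k$ we choose $n_k>n_{k-1}$ and $0<\mu_k\le\mu_{k-1}/2$. We answer the calls $n_{k-1}<n\le n_k$ with the derivative of $f_{k-1}+\mu_k\psi_{J_k}$. We say that the algorithm *follows* if

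$$\operatorname{dist}(z_{n_k},J_k)\le|K_{k-1}|/9 ,$$

and that it *refuses* otherwise.

- If it follows, set $f_k=f_{k-1}$ and $K_k=K_{k-1}$.
- If it refuses, set $f_k=f_{k-1}+\mu_k\psi_{J_k}$ and $K_k=J_k$.

Since $\sum_{k\ge0}\mu_k\le1$, the limit $F=\lim f_k$ defines a scalar problem. It has $F^*=0$, and its set of minimizers is $\bigcap K_k$. The answers given form an execution of the algorithm on this problem. For $n_{k-1}<n\le n_k$ its errors satisfy

$$|e_n|\le\mu_k\,\mathbf 1_{\{\text{the algorithm follows in step }k\}}+\sum_{l>k}\mu_l\le1 .\tag{A.7}$$

We record two facts.

(a) If the algorithm follows in all but finitely many steps, then $z_n$ diverges. Indeed $K_k$ is eventually a fixed interval $K$, and then $|z_{n_{k+1}}-z_{n_k}|\ge|K|/9$.

(b) If it refuses in step $k$, then $F(z_{n_k})\ge9^{-k-1}\mu_k$. This holds because $|K_{k-1}|\ge2\cdot3^{1-k}$.

**Point 1.** Suppose that the iterates converge to a minimizer whenever $e_n\to0$. Take $\mu_k=2^{-k-1}$.

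If step $k$ lasted forever, it would give an execution on $f_{k-1}+\mu_k\psi_{J_k}$ with finitely many errors. The iterates would then converge to a point of $J_k$. We can therefore choose $n_k$ so that the algorithm follows.

We do this in every step. By (A.7), $e_n\to0$. By (a), $z_n$ diverges, which is a contradiction.

**Point 2.** We use a simpler variant. In step $k$, answer with $f_{k-1}'$. Then take for $J_k$ the extreme third of $K_{k-1}$ that is farther from $z_{n_k}$. Its distance to $z_{n_k}$ is at least $|K_{k-1}|/6$. Always update as after a refusal. Then (b) holds for every $k$, and $|e_n|\le\sum_{l\ge k}\mu_l$ during step $k$.

Take $\mu_k=2^{-k-1}n_k^{-1-d}$, with $n_k$ so large that $\phi_{n_k}\le18^{-k-1}/k$. Since $\sum_{n\le N}n^d=O(N^{1+d})$,

$$\sum_n n^d|e_n|\le\sum_{k\ge1}\mu_k\sum_{n\le n_k}n^d<\infty .$$

On the other hand, $F(z_{n_k})\ge k\,\phi_{n_k}n_k^{-1-d}$ for every $k$.

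**Point 3.** We return to the common construction and may assume $C(B)\ge1$. We show by induction that the algorithm can be made to follow in every step, so that $f_k=f_0$ throughout. Put

$$B_k=\sum_{n\le n_{k-1}}n^d,\qquad\mu_k=100\,C(B_k)\,n_k^{-1-d}.$$

We have $\sum_{n\le N}\phi_nn^d=o(N^{1+d})$. So we can choose $n_k$ large enough that

$$\mu_k\le\mu_{k-1}/2,\qquad\mu_k\sum_{n\le n_k}\phi_nn^d\le2^{-k}.$$

The answers up to call $n_k$ are also the beginning of an execution on $f_0+\mu_k\psi_{J_k}$ whose errors are at most 1 and vanish after call $n_{k-1}$. Applying (5.1) to this execution, with $B=B_k$, gives

$$\psi_{J_k}(z_{n_k})\le\frac1{100}<\chi\Big(\frac29\Big).$$

So the algorithm follows. By (a), $z_n$ diverges on the problem $F=f_0$. By (A.7), $\sum\phi_nn^d|e_n|\le\sum_k2^{-k}<\infty$.

**Point 4.** Every uncountable Borel subset of $\mathbb R$ contains a nonempty compact perfect set [11, Theorem 13.6]. Let $P_0\subset D$ be such a set. We build nested sets $P_k$ of the same kind along the common construction.

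In step $k$, choose nonempty compact perfect sets $P^-,P^+\subset P_{k-1}$ and a number $s$ with

$$\max P^-<s<\min P^+ .$$

One can take the closures of small relative neighborhoods of two points of $P_{k-1}$. Put $\mu_k=n_k^{-1-s}$, with $n_k$ so large that $\mu_k\le\mu_{k-1}/2$ and

$$\mu_kn_{k-1}^2\le2^{-k},\qquad\mu_k\sum_{n\le n_k}n^{\max P^-}\le2^{-k},\qquad9^{-k-1}n_k^{\min P^+-s}\ge k\,\ell_{n_k}.\tag{A.8}$$

Set $P_k=P^-$ if the algorithm follows and $P_k=P^+$ if it refuses. By compactness there is $d\in\bigcap P_k\subset D$.

If the algorithm follows in step $k$, then $d\le\max P^-$ for that step. So (A.7), the bound $d\le1$ and the first two inequalities of (A.8) give

$$\sum_n n^d|e_n|\le\sum_{k:\ \text{it follows}}\mu_k\sum_{n\le n_k}n^d+\sum_{l\ge1}\mu_l\sum_{n\le n_{l-1}}n^d\le2 .$$

Thus **H**$(d)$ holds.

If there are finitely many refusals, $z_n$ diverges by (a). Otherwise, at each refusal we have $d\ge\min P^+$. Fact (b) and the last inequality of (A.8) then give

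$$F(z_{n_k})\ge k\,\ell_{n_k}\,n_k^{-1-d}$$

for infinitely many $k$. □
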